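# The Price of Not Knowing the Group Size in Private Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Integral privacy, introduced by Husain, Cranko and Nock, protects groups of unknown size by giving all of them the same budget. With $m$ records, this budget can be of order $m$ times what a single record requires. We ask whether one sampler can give every group size nearly the budget of the best sampler tuned to that size, and we determine the worst-case ratio.

Suppose the tuned samplers have KL risk $\alpha$, and the common sampler is allowed risk $\beta$ and $tm$ records. For fixed $\alpha$ and $\beta$, the ratio is
$$\Theta\Big(\max\big\{1,\sqrt{m^{1/S}/t}\,\big\}\Big),\qquad S=\lfloor\beta/\alpha\rfloor .$$
With no extra data, a constant ratio is always attainable at risk $O(\alpha\log m)$, and the logarithm is necessary. If only polynomially many queries to the tuned samplers are allowed, the best ratio is $m^{1/3}$ up to logarithms, and clipping to a single mollifier attains it. If accuracy is measured only on the marginal law of the sample, in total variation, the trivial ratio $\sqrt m$ cannot be improved with any amount of data.

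## 1 Introduction

Differential privacy (DP) limits what a release reveals about one record. Households, wards and communities contribute many records, and a curator rarely knows which of them will need protection. The standard extension to a group of $g$ records multiplies the budget by $g$, so it says little about large groups.

Husain, Cranko and Nock [1] address this difficulty for sampling. They confine the learned density to a *mollifier*, a set of densities whose pairwise ratios are at most $e^\varepsilon$. A draw then protects every group at budget $\varepsilon$. The guarantee is flat: one individual is promised no more than the whole population.

How far can this guarantee be improved? The most one could hope for is that each group receives the protection it would have had if its size had been known in advance. We call the largest ratio between these two budgets the *price* of a sampler. Table 1 summarizes our results.

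| Setting | Risk allowed | Worst-case price |
|---|---|---|
| One budget for all groups, as in [1] | $\alpha$ | $\Theta(m)$ |
| Any sampler | fixed $\beta\ge\alpha$ | $\Theta(m^{1/(2\lfloor\beta/\alpha\rfloor)})$ |
| Any sampler | $\Theta(\alpha\log m)$ | $O(1)$ |
| Polynomially many black-box queries | fixed $\beta\ge2\alpha$ | $\tilde\Theta(m^{1/3})$ |
| Marginal accuracy in total variation | from $\alpha$ to $1/2$ | $\Theta(\sqrt m)$ |

*Table 1: the price with $m$ records, for fixed $\alpha\le1/2$.*

▷ **The construction** merges several samplers into one that has, at every group size, nearly the smallest of their budgets. Before normalization, the merged density lies pointwise between the given densities. Their errors therefore only add.

▷ **The lower bounds** show that this merging is optimal in its joint use of risk and data. They also locate the limit of the device in [1]. One mollifier lowers the price from the easily attained $m^{1/2}$ to $m^{1/3}$, and no query-efficient black-box method has a better exponent.

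▷ **The scope** is pure privacy, as in [1]. The upper bounds hold for every class of targets. The lower bounds use classes built for the purpose, and particular classes may have a smaller price.

§2 reviews related work and §3 gives the definitions and merging lemmas. §4 states the main results, §5 treats marginal accuracy, and §6 concludes. All proofs are in the Appendix.

## 2 Related work

Integral privacy was later recast as local DP for sampling [2]. Exactly minimax-optimal samplers, based on clipping, were found in [3] and localized around a public distribution in [4]. Joint release of several samples is studied in [5]. In our notation, this line of work concerns $g=m$. Central DP sampling [6, 7] concerns $g=1$, with the marginal accuracy of §5.

Group privacy accountants [8, 9] sharpen the analysis of a given mechanism. Finley et al. [10] design mechanisms whose loss grows slowly with a record's influence. Yin, Zaheer and Li [11] merge private models by post-processing, whereas our merging has access to the data. We know of no earlier bound, beyond the trivial one, on competing with the optimal mechanism at all group sizes at once.

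Several of our tools are borrowed. Formula (3) is McShane's Lipschitz envelope [12]. Borgs, Chayes, Smith and Zadik [13] applied such an envelope to densities, followed by normalization, to extend one private algorithm to a larger domain. Theirs is the closest technique to ours. Vyas, Kakade and Barak [14] combine generative models by pointwise minima and geometric means. We also use data splitting [15], the exponential mechanism [16] and secret sharing [17]. Linder et al. [18] prove query lower bounds for privatizing untrusted functions. In our query lower bound, every oracle satisfies its advertised guarantee.

## 3 Basic definitions and results

▷ **Samplers.** Let $\mathcal X$ be a standard Borel space with a $\sigma$-finite base measure. An *$n$-record sampler* $Q$ assigns a density $Q_D$ to each $D\in\mathcal X^n$ and releases one draw from it. Internal randomness is averaged into $Q_D$. We write $d$ for Hamming distance.

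**Definition 1.** The budget $\varepsilon_Q(g)$ is the least $\varepsilon$ such that $Q_D\le e^{\varepsilon}Q_{D'}$ pointwise whenever $d(D,D')\le g$.

Thus $\varepsilon_Q(1)$ is the DP budget, and $\varepsilon_Q(n)$ is the integral privacy budget on datasets of size $n$. Chaining gives
$$\varepsilon_Q(g')\le\lceil g'/g\rceil\,\varepsilon_Q(g).\tag{1}$$

For a class $\mathcal P$ of targets, the risk is
$$R(Q)=\sup_{P\in\mathcal P}R_P(Q),\qquad R_P(Q)=\mathbb E_{D\sim P^n}\mathrm{KL}(P,Q_D).$$
We extend KL to nonnegative integrable $F$ by $\mathrm{KL}(P,F)=\int\mathrm{kl}(P(x),F(x))$, where $\mathrm{kl}(p,q)=p\log(p/q)-p+q\ge0$.

**Definition 2.** Given $\mathcal P$, $m$ and $\alpha$, let
$$\varepsilon^*(g)=\inf\{\varepsilon_Q(g): Q\text{ is an $m$-record sampler with }R(Q)\le\alpha\}.$$
We consider only classes with $0<\varepsilon^*(1)<\infty$. The **price** of a sampler $Q$, on any number of records, is $\sup_{g\ge1}\varepsilon_Q(g)/\varepsilon^*(g)$.

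A *budget curve* is a positive nondecreasing function $b$ on the positive integers that is constant from $m$ onward and satisfies (1). A *$b$-family* is a sequence $(Q^g)_{g\ge1}$ of $m$-record samplers with $\varepsilon_{Q^g}(g)\le b(g)$. The function $b=2\varepsilon^*$ is a budget curve, and it has a family whose members all have risk at most $\alpha$.

By (1), the member $Q^m$ of this family has price at most $2m$, and $Q^{\lceil\sqrt m\rceil}$ has price at most $2\lceil\sqrt m\rceil$. A flat guarantee can indeed lose a factor of order $m$. For the two point masses on $\{0,1\}$ and fixed $\alpha\le1/2$, we have $\varepsilon^*(m)=\Omega(1)$, while a logistic function of the empirical mean gives $\varepsilon^*(1)=O(1/m)$.

▷ **Mollifiers at several scales.** We let the ratio bound of [1] depend on the distance between datasets.

**Definition 3.** Let $\varphi$ be nondecreasing. A map $D\mapsto G_D$ into nonnegative integrable functions is a **$\varphi$-mollifier** if
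$$G_D\le e^{\varphi(d(D,D'))}G_{D'}\quad\text{for all }D,D'.\tag{2}$$

**Lemma 4.** For $i=1,\dots,S$, let $G^i$ be a $\varphi_i$-mollifier, with $\varphi_i$ concave on $[0,\infty)$ and $\varphi_i(0)=0$. Put $\psi=\min_i\varphi_i$ and
$$F_D(x)=\sup_{E}\;e^{-\psi(d(D,E))}\min_iG^i_E(x).\tag{3}$$
Then $F$ is a $\psi$-mollifier, and
$$\min_iG^i_D\le F_D\le\max_iG^i_D.\tag{4}$$

For jointly Borel $G^i$, the supremum in (3) is universally measurable, which suffices for all integrals below.

**Lemma 5.** Let $F$ be any $\psi$-mollifier satisfying (4), and let $Q_D=F_D/\int F_D$. Then $\varepsilon_Q\le2\psi$, and for every $P$ and $D$,
$$\mathrm{KL}(P,Q_D)\le\sum_i\mathrm{KL}(P,G^i_D).$$
If the $G^i_D$ are densities, the same inequality holds for total variation.

(Proofs in Appendix, §A.1.) If $\int F_D=0$ for one $D$, this holds for all $D$, and we take $Q_D$ to be a fixed density. Note that the lemmas need no knowledge of $P$ or $\mathcal P$.

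## 4 Mollification with guarantees for all group sizes

Split $D\in\mathcal X^{tm}$ into $t$ consecutive blocks $D_1,\dots,D_t$ of size $m$. For a $b$-family and a real $a\ge1$, define
$$G^{(a)}_D=\prod_{j=1}^t\big(Q^{\lceil a\rceil}_{D_j}\big)^{1/t},\qquad \varphi_a(g)=\frac{b(\lceil a\rceil)}{t}\Big(\min\{g,t\}+\frac ga\Big).$$

> **Algorithm 1.** Input: a $b$-family, integers $S,t\ge1$, a real $\rho\ge1$, and $D\in\mathcal X^{tm}$.
> 1. Set $a_i=(\rho^2t)^i/\rho$ for $i=1,\dots,S$.
> 2. Form $F_D$ by (3) from the maps $G^{(a_i)}$ and the functions $\varphi_{a_i}$.
> 3. Release a draw from $Q_D=F_D/\int F_D$.

▷ **One sampler serves every group size.**

**Theorem 6.** If $(\rho^2t)^S\ge m$, Algorithm 1 satisfies $\varepsilon_Q(g)\le8\rho\,b(g)$ for all $g$, and $R_P(Q)\le S\sup_gR_P(Q^g)$ for all $P$. Hence every class has a $tm$-record sampler with risk at most $S\alpha$ and price at most $16\rho$.

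(Proof in Appendix, §A.2.) For $t=1$, the same proof applies to the risk $\mathbb E\,\mathrm{TV}(P,Q_D)$.

▷ **The trade-off is optimal.**

**Theorem 7.** Let $\alpha\in(0,1]$ and $\eta\in(0,1)$. Let $\rho,S,t$ be positive integers with
$$(\rho^2t)^S\le\frac{\alpha\eta^2m}{160(S+1)^2}.$$
There is a class on a finite set for which every $tm$-record sampler with risk at most $(1-\eta)(S+1)\alpha$ has price at least $\eta\rho/384$.

(Proof in Appendix, §A.3.) The targets have $S+1$ kinds of modes. At any group size, a tuned sampler can afford to give up the kind that is most expensive at that size. A common sampler must partly capture some kind, and the corresponding group size then exposes it.

**Corollary 8.** Fix $\alpha\in(0,1]$ and let $m$ be large.

1. Fix $\beta\ge\alpha$ and put $S=\lfloor\beta/\alpha\rfloor$. In the worst case over classes, the best price with $tm$ records and risk $\beta$ is $\Theta(\max\{1,\sqrt{m^{1/S}/t}\})$. The constants depend only on $\alpha$ and $\beta$.
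2. Price at most $32$ is always attainable with $m$ records and risk $\alpha\lceil\log_4m\rceil$. For fixed $t$, any fixed price requires risk $\Omega(\alpha\log m)$ on some class.

The exponent is thus a step function of the risk. At any fixed risk below $2\alpha$, tuning to groups of size $\sqrt m$ is optimal with $m$ records, and a constant price requires $\Theta(m^2)$ records.

▷ **With few queries, one mollifier is optimal.** Formula (3) ranges over all datasets, so it is natural to ask what can be done with less.

A *$q$-query merger* for $(\mathcal X,b)$ is a randomized algorithm that receives $D\in\mathcal X^{tm}$ and outputs a point of $\mathcal X$. It may make $q$ adaptive queries $(g,E)$ to a $b$-family, with $E\in\mathcal X^m$ arbitrary. Each query returns the entire density $Q^g_E$. Computation is unrestricted, and the output law defines a sampler $Q$.

The merger has *overhead* $\rho$ if $\varepsilon_Q\le\rho b$ for every $b$-family. It is *$(\alpha,\beta)$-accurate* if, for every $b$-family and every $P$, the condition $\sup_gR_P(Q^g)\le\alpha$ implies $R_P(Q)\le\beta$.

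**Theorem 9.** Let $\alpha\in(0,1]$ and $\beta\ge\alpha$.

1. If $\rho\ge1$ and $\rho^3t^2\ge m$, there is an $(\alpha,2\alpha)$-accurate merger with $t+1$ queries and overhead $8\rho$.
2. Let $q\ge1$, $L=\lceil(8qm\,e^{2\beta+2}/\alpha)^2\rceil$ and $\Lambda=\log L$. Let $K$ be a positive integer with
$$K^3t^2\le\frac{\alpha m}{192\Lambda^2}.$$
There are a finite $\mathcal X$ and a budget curve for which every $(\alpha,\beta)$-accurate $q$-query merger has overhead at least $K/100$.

(Proof in Appendix, §A.4.) The merger in part 1 clips $G^{(\rho t)}$ to a band around a fixed density, as in [1, 2]. For fixed $\alpha$ and $t=1$, part 2 forces overhead $m^{1/3-o(1)}$, even with $\exp(m^{o(1)})$ queries and risk $m^{o(1)}$. With unlimited queries, Theorem 6 gives $O(m^{1/4})$ already at risk $2\alpha$.

## 5 Discussion: accurate densities and accurate samples

Like [1], we have required the learned density to be close to the target. Work on central DP sampling [6, 7] asks only for small *marginal risk*,
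$$\sup_{P\in\mathcal P}\mathrm{TV}(P,\mathbb E_DQ_D).$$
Two samplers with small marginal risk may be nearly disjoint on a typical dataset, so Lemma 5 gives no useful bound. In fact, no merging is possible under this criterion.

**Theorem 10.** Let $\alpha\in(0,1/2]$, $m\ge(32/\alpha)\log(8/\alpha)$ and $n\ge m$. Define $\varepsilon^*$ using marginal risk $\alpha$. There is a class on a finite set for which every $n$-record sampler with marginal risk at most $1/2$ has price at least $\frac18\sqrt{\lfloor\alpha m/8\rfloor}$.

(Proof in Appendix, §A.5.) The upper bound $2\lceil\sqrt m\rceil$ from §3 holds for any notion of risk. It is therefore tight here for fixed $\alpha$, however large $n$ is.

## 6 Conclusion

An unknown group size does not force a flat privacy guarantee. Whenever accurate densities can be learned, one sampler is within a constant factor of optimal for all group sizes. It pays a logarithmic factor in risk, which is unavoidable in general. Among query-efficient black-box methods, one mollifier is optimal up to logarithms. The price under approximate privacy, and under marginal accuracy measured in KL, remains open.

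## Appendix: proofs and formal results

We use the Chernoff bounds $\Pr[X\le\mathbb EX/2]\le e^{-\mathbb EX/8}$ and $\Pr[X\ge2\mathbb EX]\le e^{-\mathbb EX/3}$ for binomial $X$.

### A.1 Proofs of Lemmas 4 and 5

*Lemma 4.* The function $\psi$ is nondecreasing, concave and zero at zero, hence subadditive. So $\psi(d(D',E))\le\psi(d(D',D))+\psi(d(D,E))$, which gives (2) for $F$.

Taking $E=D$ in (3) gives the lower bound in (4). For the upper bound, fix $E$ and choose $i$ with $\varphi_i(d(D,E))=\psi(d(D,E))$. The term indexed by $E$ is at most $e^{-\varphi_i(d(D,E))}G^i_E\le G^i_D$. ∎

*Lemma 5.* The normalizer $Z_D=\int F_D$ also satisfies (2), so $\varepsilon_Q\le2\psi$. Now fix $D$ and drop it from the notation. Since $\mathrm{kl}(p,\cdot)$ is convex and nonnegative, (4) gives, pointwise,
$$\mathrm{kl}(P,F)\le\max_i\mathrm{kl}(P,G^i)\le\sum_i\mathrm{kl}(P,G^i).$$
Moreover, $\mathrm{KL}(P,F)=\mathrm{KL}(P,Q)+Z-1-\log Z\ge\mathrm{KL}(P,Q)$.

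For total variation, if $Z\le1$ then $Q\ge\min_iG^i$, so $(P-Q)_+\le\sum_i(P-G^i)_+$. If $Z\ge1$ then $Q\le\max_iG^i$, so $(Q-P)_+\le\sum_i(G^i-P)_+$. Integrating gives the claim.

If $Z=0$, the KL bound is infinite and the total variation bound is at least one, so both hold trivially. ∎

### A.2 Proof of Theorem 6

**Lemma 11.** The map $G^{(a)}$ is a $\varphi_a$-mollifier, and $\mathbb E\,\mathrm{KL}(P,G^{(a)}_D)\le R_P(Q^{\lceil a\rceil})$. If a positive integer $g$ satisfies
$$a\le\rho\max\{g,t\}\quad\text{and}\quad g\le\rho ta,\tag{5}$$
then $\varphi_a(g)\le4\rho\,b(g)$.

*Proof.* Changing $g$ records affects at most $\min\{g,t\}$ blocks. By (1), a block with $g_j$ changes has log-ratio at most $(1+g_j/a)\,b(\lceil a\rceil)$. Averaging over blocks proves the first claim.

The geometric mean is at most the arithmetic mean. Hence $\mathrm{kl}(P,G^{(a)}_D)\le\frac1t\sum_j\mathrm{kl}(P,Q^{\lceil a\rceil}_{D_j})$, which proves the second claim.

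Assume (5). If $g\ge a$, then $b(\lceil a\rceil)\le b(g)$, so $\varphi_a(g)\le(1+\rho)b(g)$. If $g<a$, then $b(\lceil a\rceil)\le\lceil a/g\rceil b(g)\le2(a/g)b(g)$, so
$$\varphi_a(g)\le2\Big(\frac a{\max\{g,t\}}+\frac1t\Big)b(g)\le4\rho\,b(g).\qquad∎$$

Put $\lambda=\rho^2t$. For $g\le tm$, let $i\ge1$ be least with $g\le t\lambda^i$. Then $i\le S$, because $\lambda^S\ge m$. Also
$$\max\{g,t\}\ge t\lambda^{i-1}=a_i/\rho,\qquad g\le t\lambda^i=\rho ta_i.$$
So (5) holds for $a_i$, and $\psi(g)\le4\rho b(g)$. Lemmas 4, 5 and 11 give the budget and risk bounds. Both $\varepsilon_Q$ and $b$ are constant from $tm$ onward. Taking $b=2\varepsilon^*$ gives the price. ∎

### A.3 Proofs of Theorem 7 and Corollary 8

**The class.** Put
$$\lambda=\rho^2t,\qquad v=\frac{\eta\alpha}{4(S+1)},\qquad\alpha'=\Big(1-\frac\eta2\Big)\alpha.$$
For each level $j=0,\dots,S$, put
$$H_j=\rho^j\Big\lceil\frac{6(S+1)}\eta\Big\rceil\log2,\qquad u_j=\frac{\alpha'}{H_j},\qquad B_j=\lambda^{S-j},\qquad M_j=\frac{mv}{B_j}.$$
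We have $4(S+1)/\eta\le H_0\le5(S+1)/\eta$. Thus $u_j\le v$, and the hypothesis of the theorem gives $M_j\ge8H_j$.

The space consists of a point $\bot$ and $B_j$ disjoint *cells* at each level $j$. A cell at level $j$ contains $e^{H_j}$ points called *candidates*. It also contains one point, called a *clue*, for each subset of its candidates.

The parameter $\theta$ selects one candidate $\theta_c$ in every cell $c$. In a cell at level $j$, the target $P_\theta$ puts mass $u_j/B_j$ on $\theta_c$, and spreads mass $v/B_j$ uniformly over the clues containing $\theta_c$. The cells have total mass at most $2(S+1)v\le1/2$. The remaining mass is on $\bot$.

**Lemma 12.** For all $j$ and $g$,
$$\varepsilon^*(g)\le\max_{i\ne j}\min\{4H_i,\;16gH_i/M_i\}.$$

*Proof.* We define a sampler that gives the correct total mass to $\bot$, to the clues of each cell, and to the candidates of each cell. These masses do not depend on $\theta$.

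Within each cell, the sampler is uniform on clues. This contributes $(S+1)v\log2\le\eta\alpha/4$ to the risk. At level $j$ it is also uniform on candidates, which contributes $u_jH_j=\alpha'$.

In a cell $c$ at level $i\ne j$, let $s_y$ count the records that are clues of $c$ omitting candidate $y$. Choose a candidate with probability
$$\pi_D(y)\propto\exp(-\min\{\kappa s_y,2H_i\}),\qquad\kappa=8H_i/M_i\le1.$$
Changing $g$ records changes $\log\pi_D(y)$ by at most $2\min\{\kappa g,2H_i\}$. This gives the stated budget.

Under $P_\theta$ we have $s_{\theta_c}=0$, and every other $s_y$ is binomial with mean $M_i/2$. Therefore
$$\mathbb Ee^{-\kappa s_y}\le\exp\big(-\tfrac12M_i(1-e^{-\kappa})\big)\le e^{-\kappa M_i/4}=e^{-2H_i}.$$
Using $\log(1+z)\le z$, we get $\mathbb E\log(1/\pi_D(\theta_c))\le2e^{-H_i}\le1$. These levels contribute at most $Sv\le\eta\alpha/4$. The total risk is at most $\alpha$. ∎

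**Lemma 13.** Let $Q$ be any $n$-record sampler, and put $g_j=\lceil2nM_j/m\rceil$. Then
$$R(Q)\ge\alpha'\sum_{j=0}^S\Big(1-\frac{4\varepsilon_Q(g_j)}{H_j}\Big).$$

*Proof.* We may assume that risk and budgets are finite. Every candidate then has positive probability under every $Q_D$. Draw $\theta$ uniformly, and then $D\sim P_\theta^n$.

Fix a cell $c$ at level $j$ and put $w=u_j/B_j$. Let $z_D$ be the mass that $Q_D$ gives to the candidates of $c$, and let $\pi_D$ be its conditional law on them. These points contribute
$$w\log\frac1{\pi_D(\theta_c)}+\mathrm{kl}(w,z_D)\;\ge\;w\log\frac1{\pi_D(\theta_c)}$$
to the sum of nonnegative terms that defines KL.

Replace the $N_c$ records lying in $c$ by $\bot$, and call the result $D'$. It is independent of $\theta_c$, so Jensen's inequality gives $\mathbb E\log(1/\pi_{D'}(\theta_c))\ge H_j$. Privacy gives $\pi_D\le e^{2\varepsilon_Q(N_c)}\pi_{D'}$.

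Since $u_j\le v$, we have $\mathbb EN_c\le g_j$. By (1),
$$\mathbb E\,\varepsilon_Q(N_c)\le(1+\mathbb EN_c/g_j)\,\varepsilon_Q(g_j)\le2\varepsilon_Q(g_j).$$
The expected contribution of the cell is therefore at least $w(H_j-4\varepsilon_Q(g_j))$. Summing over cells proves the lemma. ∎

*Theorem 7.* Lemma 12 shows that $\varepsilon^*(1)<\infty$. Since $(S+1)\alpha'>\alpha$, Lemma 13 with $n=m$, together with (1), shows that $\varepsilon^*(1)>0$.

Now let $n=tm$ and $R(Q)\le(1-\eta)(S+1)\alpha$. As $(1-\eta/2)^2>1-\eta$, Lemma 13 yields a level $j$ with
$$\varepsilon_Q(g_j)\ge\eta H_j/8.\tag{6}$$
Apply Lemma 12 with this $j$, at $g_j\le3tM_j$. Levels $i<j$ give at most $4H_j/\rho$. Levels $i>j$ give at most
$$48tM_jH_i/M_i=48tH_j(\rho t)^{j-i}\le48H_j/\rho.$$
Hence $\varepsilon^*(g_j)\le48H_j/\rho$, and the price is at least $\eta\rho/384$. ∎

*Corollary 8.* The upper bounds follow from Theorem 6, with $\rho=\max\{1,\sqrt{m^{1/S}/t}\}$ in part 1 and $\rho=2$ in part 2.

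For the lower bound in part 1, take $\eta=1-\beta/((S+1)\alpha)$ and the largest $\rho$ allowed by Theorem 7. If no $\rho$ is allowed, then $m^{1/S}/t=O(1)$, and we use the class built with $\rho=t=1$. There all $H_j$ are equal, and $\varepsilon^*\le4H_0$. Inequality (6) holds for any number of records, so the price is at least $\eta/32$.

For the lower bound in part 2, let $p$ be the fixed price. Apply Theorem 7 with $\eta=1/2$, a fixed integer $\rho>768p$, and $S=\lfloor c\log m\rfloor$ for a small enough $c=c(\rho,t)>0$. ∎

### A.4 Proof of Theorem 9

**Part 1.** Fix $E_0\in\mathcal X^m$ and put $a=\rho t$. Let $F_D$ be $G^{(a)}_D$ clipped pointwise to the band
$$\big[e^{-b(m)}Q^m_{E_0},\;e^{b(m)}Q^m_{E_0}\big].$$
This takes $t+1$ queries. The band contains $Q^m_{D_1}$, so $F_D$ lies between $G^{(a)}_D$ and $Q^m_{D_1}$. By Lemmas 5 and 11, its normalization has risk at most $2\alpha$.

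Clipping does not increase absolute log-ratios, so $F$ is a $\min\{\varphi_a,2b(m)\}$-mollifier. For $g\le\rho^2t^2$, condition (5) holds, and $\varphi_a(g)\le4\rho b(g)$. For $g>\rho^2t^2\ge m/\rho$, we have $2b(m)\le2\lceil\rho\rceil b(g)\le4\rho b(g)$. Lemma 5 gives overhead $8\rho$.

**Part 2.** We join two experiments by a chain of small changes. The merger must often hit a random set in the first experiment, and can rarely do so in the last. Put
$$n=tm,\qquad v=\frac\alpha{3\Lambda},\qquad\mu=vm\ge64\Lambda K^3t^2,\qquad C=\log\frac{3L}\alpha\le\frac32\Lambda.$$
For $g\le m$, let
$$b(g)=C\min\Big\{\frac{12tKg}\mu,\;\frac1K+\frac{4g}\mu\Big\},\tag{7}$$
and keep $b$ constant afterwards. This is a budget curve, because $b$ is nondecreasing and $b(g)/g$ is nonincreasing. We round non-integer arguments of $b$ down.

The space $\mathcal X$ consists of two copies of $[N]\times[L]$, whose elements we call *main points* and *tags*. Suppose an accurate merger has overhead $\rho<K/100$. All $o(1)$ terms below refer to $N\to\infty$ and are uniform over such mergers.

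*The oracles.* For $f:[N]\to[L]$, let $\Gamma_f$ be its graph among the main points. For $s\in[0,1]$, let $U_{f,s}$ put mass $v$ uniformly on the tags, and mass $1-v$ on the main points in proportion to $\exp(Cs\mathbf 1_{\Gamma_f})$. Then $\log U_{f,s}(x)$ is $C$-Lipschitz in $s$, and $U_{f,0}$ does not depend on $f$.

Call $s_1,s_2:\mathcal X^m\to[0,1]$ a *valid pair* if changing $g$ records changes $s_i$ by at most the $i$-th term in the braces of (7). A valid pair defines a $b$-family: set $Q^g_E=U_{f,s_i(E)}$, where $i$ attains the minimum in (7) at $\min\{g,m\}$.

For a set $A$ of tags, let $|E|_A$ be the number of distinct elements of $A$ occurring in $E$. Let $T(D)$ be the set of tags occurring in $D$. Let $\sigma(k)$ be $4k/\mu-1$ clipped to $[0,1]$.

For $c\in[0,1]^2$, *experiment $c$* draws $f$ uniformly, and draws the $n$ records of $D$ independently from
$$(1-v)\,\mathrm{Unif}(\Gamma_f)+v\,\mathrm{Unif}(\text{tags}).$$
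It then runs the merger on $D$ with the valid pair $s_i(E)=c_i\,\sigma(|E|_{T(D)})$. Let $p(c)$ be the probability that the output lies in $\Gamma_f$.

**Lemma 14.** We have $p(0,0)\le1/L+o(1)$ and $p(1,1)\ge7/\sqrt L-o(1)$.

*Proof.* In experiment $(0,0)$, the oracle is constant and independent of $f$. If a given record is replaced by a fixed one, the output becomes independent of that record's first coordinate. By privacy, the output shares its first coordinate with some record with probability at most $ne^{\rho b(1)}/N=o(1)$. At all other first coordinates, $f$ is conditionally uniform. This proves the first bound.

For the second, let $W$ be the graph of a function $w:[N]\to[L]$ among the tags. Consider the target
$$P=(1-v)\,\mathrm{Unif}(\Gamma_f)+v\,\mathrm{Unif}(W)$$
and the valid pair $s_1(E)=s_2(E)=\sigma(|E|_W)$. We have
$$\mathrm{KL}(P,U_{f,s})=v\Lambda+(1-v)\log\big(1+(L-1)e^{-Cs}\big).$$
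Under $P^m$, $s=1$ except with probability $e^{-\mu/8}+o(1)$. For large $N$, every member of the family thus has risk at most
$$2\alpha/3+\Lambda e^{-\mu/8}+o(1)\le\alpha.$$
Hence the merger has risk at most $\beta$. Data processing gives
$$\mathrm{KL}(P,Q_D)\ge(1-v)\log\big(1/Q_D(\Gamma_f)\big)-\log2.$$
Since $v\le1/2$, Jensen's inequality yields $\mathbb E\,Q_D(\Gamma_f)\ge e^{-2\beta-2}\ge8/\sqrt L$.

Now draw $f$ and $w$ uniformly, and consider the run with the same coins but with $T(D)\subseteq W$ in place of $W$. Its queries are determined by $f$, $D$ and the coins. Given these, any fixed tag lies in $W\setminus T(D)$ with probability at most $1/L$. So the two runs agree except with probability $qm/L\le1/\sqrt L$.

Finally, tags in $D$ have distinct first coordinates with probability $1-o(1)$. The law of $(f,D)$ is therefore within $o(1)$, in total variation, of its law in experiment $(1,1)$. ∎

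**Lemma 15.** Suppose that one of the following holds:

- $c$ and $c'$ differ only in the second coordinate, by $1/K$, and $r=64\Lambda$;
- $c$ and $c'$ differ only in the first coordinate, and $r=\mu/(tK)$.

Then $p(c)\le e^{\rho b(2tr)}\big(p(c')+2q/L^2+o(1)\big)$.

*Proof.* In both cases $64\Lambda\le r\le\mu$. Draw $f$ and $D$ as in the experiments. Mark each position holding a tag independently with probability $r/\mu$. Form $D'$ by replacing the marked tags with fresh uniform tags, and let $I$ be the set of fresh tags.

The pair $(f,D')$ has the same law as $(f,D)$. Given either pair, the marks remain independent with probability $r/\mu$. The total number of marks is binomial with mean $tr$, so $d(D,D')\le2tr$ except with probability $e^{-tr/3}\le L^{-2}$.

Run the merger on both datasets with the single oracle defined by
$$s_i(E)=\Big[c_i+(c_i'-c_i)\min\{1,\,8|E|_I/r\}\Big]\;\sigma\big(|E|_{T(D)\cup T(D')}\big).$$
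Changing $g$ records changes $s_i$ by at most $|c_i'-c_i|\min\{1,8g/r\}+4g/\mu$. The pair is therefore valid in both cases.

The run on $D$ agrees with experiment $c$ unless that experiment queries a dataset containing a fresh tag. This has probability at most $nqm/(NL)=o(1)$.

Likewise, experiment $c'$, run on $D'$, queries a dataset containing a discarded tag with probability $o(1)$. Any other query $E$ gets the same answer from both oracles unless
$$|E|_{T(D')}>\mu/4\quad\text{and}\quad|E|_I<r/8.$$
Condition on $f$, $D'$ and the coins, which fix all queries of experiment $c'$. If $|E|_{T(D')}>\mu/4$, then $|E|_I$ dominates a binomial variable of mean at least $r/4$. So each query is exceptional with probability at most $e^{-r/32}\le L^{-2}$.

To finish, condition on $f$, $D$, $D'$ and the marks. When $d(D,D')\le2tr$, apply the merger's privacy guarantee for the common oracle to the event $\Gamma_f$. Averaging and adding the exceptional probabilities proves the lemma. ∎

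Move from $(1,1)$ to $(1,0)$ in $K$ steps of the first kind, and then to $(0,0)$ in one step of the second kind. By (7), the exponents sum to at most
$$\rho C\Big(\frac{24K^2t^2\cdot64\Lambda}\mu+\frac9K\Big)\le\frac{33\rho C}K\le\frac\Lambda2.$$
Also $2q(K+1)/L^2\le1/L$. Lemmas 14 and 15 now give
$$7/\sqrt L-o(1)\le\sqrt L\,\big(2/L+o(1)\big),$$
which is false for large $N$. ∎

### A.5 Proof of Theorem 10

Put $v=\alpha/4$ and $\ell=\lfloor\alpha m/8\rfloor$. Fix a prime $p>1+8m^2/\alpha$. We choose $a$ large in terms of $\alpha,m,n,p$, set $a'=a\sqrt\ell$, and finally choose $N$ large.

**The class.** A target is specified by polynomials $f_x$ over $\mathbb F_p$ of degree less than $\ell$, one for each $x\in[N]$. With probability $1-v$, a record is a *correct pair* $(x,f_x(0))$, with $x$ uniform. With probability $v$, it is a *helper*
$$\big(z,\;A,\;B,\;(f_x(z))_{x\in A},\;(f_x(0))_{x\in B}\big).$$
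Here $z$ is uniform in $\mathbb F_p\setminus\{0\}$. Each $x$ enters $A$ with probability $e^{-a}$ and $B$ with probability $e^{-a'}$, all independently.

Except with probability $\alpha/4$, a dataset of $m$ records has at least $\ell$ helpers and their values of $z$ are all distinct. Call such a dataset *regular*.

**A sampler for large groups.** Take the first helper with $|B|\ge Ne^{-a'}/2$, and output a uniform pair from those it lists for $B$. If there is no such helper, and also independently with probability $\alpha/4$, output a uniform element of $[N]\times\mathbb F_p$ instead.

Every pair has probability between $\alpha/(4Np)$ and $2e^{a'}/N$. By symmetry in $x$, the marginal risk is at most $v+\alpha/2+o(1)\le\alpha$. Thus, for large $a$,
$$\varepsilon^*(m)\le a'+\log(8p/\alpha)\le2a'.\tag{8}$$

**A sampler for individuals.** For a pair $(x,y)$, consider the polynomials $h$ of degree less than $\ell$ with $h(0)=y$. For each $h$, count the helpers that have $x\in A$ and list the value $h(z)$ for it. Let $s_D(x,y)$ be the largest count, capped at $\ell$. Output $(x,y)$ with probability proportional to $e^{2as_D(x,y)}$. One record changes each score by at most one, so the DP budget is at most $4a$.

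On a regular dataset, let $k_x$ count the helpers with $x\in A$. By interpolation, if $k_x<\ell$ then every $(x,y)$ has score $k_x$. Otherwise the correct pair has score $\ell$ and the others have score $\ell-1$.

Given the number of helpers, the $k_x$ are i.i.d., with
$$\Pr[k_x\ge\ell]\ge e^{-a\ell},\qquad\Pr[k_x\ge r]\le\binom mre^{-ar}.$$
By the law of large numbers, the pairs of score $\ell$ have total weight at least $N(e^{a\ell}-o(1))$ with probability $1-o(1)$. Likewise, the remaining pairs have total weight at most $N(p2^me^{a(\ell-1)}+o(1))$.

For large $a$ and $N$, the output therefore has score $\ell$ except with probability $\alpha/4$. Conditional on that event, it is a uniform correct pair, by symmetry. The marginal risk is at most $v+\alpha/2\le\alpha$, so
$$\varepsilon^*(1)\le4a.\tag{9}$$

**No sampler does both.** Let $Q$ use $n$ records and have marginal risk at most $1/2$. It outputs a correct pair with probability at least $1/2-v\ge3/8$.

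Draw the $f_x$ independently and uniformly. Given the data, $f_x(0)$ is uniform unless one of the following holds:

1. some record is a pair with first coordinate $x$, or a helper with $x\in B$;
2. at least $\ell$ helpers have $x\in A$.

Since $1/p\le1/8$, the output is a pair whose $x$ satisfies 1 or 2 with probability at least $1/4$.

For fixed polynomials, replacing specified records by a fixed record makes the output independent of them. Apply privacy and a union bound, over single records for event 1 and over $\ell$-sets of records for event 2. For $N\ge e^{a'}$, this gives
$$\frac14\le n\,e^{\varepsilon_Q(1)-a'}+n^\ell e^{\varepsilon_Q(\ell)-a\ell}.$$
For large $a$, either $\varepsilon_Q(1)\ge a'/2$ or $\varepsilon_Q(\ell)\ge a\ell/2$. The same argument applies to $m$-record samplers, so $\varepsilon^*(1)>0$.

By (9), the first case gives price at least $\sqrt\ell/8$. By (8), the second gives price at least $\sqrt\ell/4$. ∎
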